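# Learning Optimal Algorithmic Assistance from Lineup Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

How a person responds to algorithmic advice depends on the rule that produced it, and on information and preferences that the designer never sees. Data collected under one rule therefore need not predict the performance of another. We show that a near-optimal rule can nevertheless be learned, and we determine the cost. We study a Bayesian decision-maker with arbitrary private information and unknown, recommendation-dependent preferences, and assume that expected loss is Lipschitz in her belief. Our experiment shows her a recommendation together with a short lineup of machine profiles, which may include that of the case at hand, and records one decision. A single non-adaptive experiment of this kind estimates the loss of every rule in a class of VC dimension $v$ to within $\varepsilon$, using $(K/\varepsilon)^{O(1/\varepsilon)}\,v$ cases. Here $K$ bounds the overlap between human and machine information. The size of neither signal space enters. We prove that $K^{\Omega(1/\varepsilon)}$ cases are necessary for any experiment, so the exponent is optimal up to a constant when $K\ge\varepsilon^{-2}$. Ordinary A/B tests can require exponentially many cases in $v$, even when $K=2$.

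## 1 Introduction

Courts and hospitals use algorithms to advise judges and doctors who keep the final say. A good advisory rule has to supply what the human lacks, and it has to allow for the pull that advice exerts beyond its content. McLaughlin and Spiess (2022) capture both forces in a model of recommendation-dependent preferences, where a mistake costs the decision-maker more when it goes against the algorithm. They also name the main obstacle to applying their model. The optimal rule depends on the human's preferences and on how her information relates to the machine's, and the designer observes neither. Their remedy is a minimax triage rule built from unassisted decisions. That rule never does worse than human or machine alone, but it can miss the entire gain from collaboration. In this article, we show how to learn a near-optimal rule instead, and we determine how much data this takes.

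The difficulty is that a recommendation has no fixed meaning. A judge reads "detain" one way when it signals a prior conviction that she already knows about, and another way when it signals something she cannot see. Changing the rule for some defendants thus changes her decisions about all others. Unlike the loss of a classifier, the loss of a recommendation rule is not an average of case-level losses that can be recomputed on old data.

We first show that trying out rules does not solve this problem. In a simple example with $M$ candidate rules and a fully rational decision-maker, every adaptive sequence of A/B tests needs at least of order $\sqrt M$ cases. Supervised learning over $M$ classifiers needs of order $\log M$.

We then propose a different experiment. The designer hides the machine's profile of the current case among a few decoys and shows this *lineup* together with a recommendation. If a rule gives that recommendation to every profile in the lineup, then the lineup conveys roughly what the recommendation would convey under the rule. One recorded decision is thus informative about many rules at once, none of which has been deployed.

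Our main result uses weighted lineups on cases with known outcomes. It shows that $(K/\varepsilon)^{O(1/\varepsilon)}\,v$ decisions suffice to evaluate, and hence to optimize over, any class of rules with VC dimension $v$. The overlap $K$ bounds how much the human's signal can raise the likelihood of a machine profile, given the outcome. A version of the result needs only that the two signals have finite conditional mutual information. Learning to advise is therefore as easy as learning to classify, up to a factor governed by the target accuracy and by the information that the two parties share.

We also show that this factor is unavoidable. Every experiment, however adaptive and whatever it displays, needs $K^{\Omega(1/\varepsilon)}$ cases in the worst case. For a machine signal with $n\ge 2\varepsilon^{-2}$ values, the two bounds show that finding an $\varepsilon$-optimal rule among all $3^n$ rules takes $n^{\Theta(1/\varepsilon)}$ cases.

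We contribute to a literature on designing assistance from limited data. Work on triage and deferral assigns each case to one party (Raghu et al., 2019; Mozannar and Sontag, 2020), and Peng, Garg, and Kleinberg (2024) show that calibration alone cannot guarantee gains from combining predictions. McLaughlin and Spiess (2024) stress that responses depend on the whole rule, and that learning requires some restriction on this dependence. Agarwal, Moehring, and Wolitzky (2025) impose one, namely a one-dimensional sufficient statistic. It is natural when signals are conditionally independent, which is the case $K=1$, but typically fails when they overlap (Amin et al., 2026). In Bayesian persuasion (Kamenica and Gentzkow, 2011), learning guarantees exist for a known finite set of receiver types (Castiglioni et al., 2020) and for a single unknown receiver (Bacchiocchi et al., 2024). Closest to our setting, Vurankaya and Topcu (2026) allow an unknown private signal and obtain regret $\tilde O(T^{3/4})$ over $T$ rounds. They take preferences as known, and their bound is polynomial in the numbers of states and private signals. They allow discontinuous payoffs under a separation condition, so neither result contains the other. Relative to this literature, we let both signal spaces be arbitrary, leave preferences unknown, and obtain matching bounds in terms of overlap.

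Several of our tools have precedents. Hiding the true state among samples is the device of Dughmi and Xu (2016), and replacing a set by a small sample of it is standard for dense optimization problems (Goldreich, Goldwasser, and Ron, 1998). Randomly tilting the odds resembles the special regressor of Lewbel (2000). Estimating a non-smooth functional through polynomial approximation follows Lepski, Nemirovski, and Spokoiny (1999). Our lower bound plants a parity, as in Feldman, Perkins, and Vempala (2018), and bounds the information in each response as in Acharya, Canonne, and Tyagi (2020). The main new step is an identity that recovers the required polynomials from single binary decisions when the response function is unknown.

Section 2 sets up the model, and Section 3 treats A/B tests. Section 4 introduces lineup experiments and states the main result. Section 5 gives the lower bound. Section 6 covers a decision-maker with one fixed degree of recommendation dependence, and Section 7 concludes. Proofs are in the appendix.

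## 2 A Model of Learning to Recommend

A case is a draw $(Y,X_m,X_h)$ from a distribution $\mathrm P$. The outcome $Y$ is good ($g$) or bad ($b$). The machine profile $X_m$ and the human signal $X_h$ take values in arbitrary standard Borel spaces. The designer (principal) deploys a rule $f$ that maps $X_m$ to a label in $\mathcal R=\{\text{risky},\text{neutral},\text{safe}\}$. The decision-maker (agent) then takes an action $A\in\{\text{risky},\text{safe}\}$. The principal's loss $\ell(Y,A)$ is $c_I$ for a safe action in a good case, $c_{II}$ for a risky action in a bad case, and zero otherwise. We scale costs so that $c_I,c_{II}\in(0,1]$.

The agent knows $\mathrm P$ and the procedure that generates what she is shown, and forms a Bayesian posterior $p$ that the outcome is bad. In McLaughlin and Spiess (2022), she bears extra costs $\Delta_I,\Delta_{II}\ge0$ for errors made against a risky and a safe recommendation, respectively. After label $r$, she then takes the risky action if and only if $p\le p^r$, where

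$$
p^{\text{safe}}=\frac{c_I}{c_I+c_{II}+\Delta_{II}},\qquad 
p^{\text{neutral}}=p^*=\frac{c_I}{c_I+c_{II}},\qquad 
p^{\text{risky}}=\frac{c_I+\Delta_I}{c_I+c_{II}+\Delta_I}. \tag{1}
$$

We allow more general behavior. An agent with label $r$, signal $h$, and posterior $p$ takes the risky action with an unknown probability $\pi_r(h,p)$. The principal's expected loss is then

$$
\lambda_r(h,p)=c_{II}\,p\,\pi_r(h,p)+c_I(1-p)\bigl(1-\pi_r(h,p)\bigr).
$$

**Assumption 1 (Regular response).** For a known $\Lambda\ge1$ and all $r,h$, the function $p\mapsto\lambda_r(h,p)$ is $\Lambda$-Lipschitz.

A rational agent satisfies the assumption with $\Lambda=1$, since then $\lambda_r=\min\{c_{II}p,\,c_I(1-p)\}$. If $\pi_r(h,\cdot)$ is $\Lambda'$-Lipschitz, as under logit choice, then $\lambda_r(h,\cdot)$ is $(1+\Lambda')$-Lipschitz. The assumption thus covers any population of agents who follow (1), as long as each threshold is either equal to $p^*$ or drawn from a bounded density. We maintain it until Section 6.

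Let $L(f)=\mathrm E[\ell(Y,A)]$ be the loss when $f$ is deployed and the agent responds to it. The designer chooses from a class $\mathcal F$, which we take to be countable to avoid questions of measurability. We write $v\ge1$ for a bound on the VC dimension of each family $\{f^{-1}(r):f\in\mathcal F\}$. A rule is *$\varepsilon$-optimal* if its loss is at most $\inf_{\mathcal F}L+\varepsilon$.

Before deployment, the designer runs an *experiment* with $N$ trials on independent cases. In each trial, he announces a randomized procedure, which may depend on earlier trials. The procedure turns $(X_m,Y)$ into a display that contains a label. He records the agent's action but never observes $X_h$. Procedures that use $Y$ require past cases with known outcomes, as in a laboratory study. A display may contain more than a label, although the deployed rule may not.

Finally, we define overlap. Let $\nu_g,\nu_b$ be distributions of profiles from which the designer can sample. Unless stated otherwise, $\nu_y$ is the distribution of $X_m$ given $Y=y$, so that sampling from it means drawing another past case. We assume that the distribution of $X_m$ given $X_h=h$ and $Y=y$ has a density $\kappa_y(h,\cdot)$ with respect to $\nu_y$, and set

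$$
\tau(K)=\mathrm P\bigl(\kappa_Y(X_h,X_m)>K\bigr).
$$

The *overlap is at most $K$* if $\tau(K)=0$. Conditionally independent signals have overlap one, and $\tau(K)\to0$ as $K\to\infty$ in all cases. Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

## 3 Limits of A/B Testing

An *A/B test* is an experiment whose displays consist of a label only. We let its rules be randomized, depend on the outcome, and change after every trial. Even so, such tests can fail to generalize from one rule to another.

**Example 1 (Hidden feature).** Let $c_I=c_{II}=1$ and let the agent be rational. The profile $m=(m^{(1)},\dots,m^{(M)})$ is uniform on $\{\pm1\}^M$. The human independently observes a uniform sign $s$ and a number $\xi$ that is uniform on $[-\frac14,\frac14]$. For an index $i$ unknown to the designer,

$$
\mathrm P(Y=b\mid m,s,\xi)=\tfrac12+\xi+\tfrac14\,s\,m^{(i)}.
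$$

One machine feature matters, and only the human knows in which direction. The overlap is at most two. The class $\mathcal F$ consists of the $M$ rules that each reveal one feature.

The human alone has loss $3/8$ and the machine alone has loss $1/2$, for every profile. The minimax triage rule therefore never gives advice and has loss $3/8$. Revealing feature $i$ gives loss $1/4$.

**Proposition 1 (A/B tests do not generalize).** *In Example 1 with $M\ge24$, suppose that an A/B test returns a $\frac1{16}$-optimal rule with probability at least $2/3$ for every $i$. Then $N\ge\sqrt M/12$, even if the returned rule need not belong to $\mathcal F$.*

Since $v\le\log_2M$, this bound is exponential in the VC dimension. A label is nearly uncorrelated with most features, so the response to it says little about what revealing them would do.

## 4 Lineup Experiments

### 4.1 Plain Lineups

We start with a simple design that does not use the outcome to build the display. Let $\nu$ be the distribution of $X_m$, which we here take to be known. The designer draws $J-1$ decoys from $\nu$ and inserts the true profile at a uniformly random position. He shows this lineup together with a uniformly random label.

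Consider the trials with label $r$ in which a rule $f$ assigns $r$ to all $J$ profiles. In these trials, the lineup is a random sample from $f^{-1}(r)$. Learning that $X_m$ lies in the sample moves the agent's belief much as learning that $f(X_m)=r$ would. With $\phi_r(f)=\nu(f^{-1}(r))$, this suggests the estimator

$$
\hat L(f)=\sum_{r:\ \phi_r(f)\ge\varepsilon/12}\frac{3\,\phi_r(f)^{1-J}}{N}\sum_{t:\ R_t=r}\ell(Y_t,A_t)\,\mathbf 1\{f=r\text{ on all of lineup }t\}.
$$

Suppose that $X_m$ given $X_h=h$ has density $\kappa_0(h,\cdot)$ with respect to $\nu$, and let $\tau_0(K)=\mathrm P(\kappa_0(X_h,X_m)>K)$.

**Proposition 2 (Plain lineups evaluate every rule).** *Let $\varepsilon,\delta\in(0,\frac12]$, $K\ge1$, and $J=\lceil128\Lambda^2K/\varepsilon^2\rceil$. If $N\ge\varepsilon^{-CJ}(v+\log\frac1\delta)$, then with probability at least $1-\delta$,*

$$
\sup_{f\in\mathcal F}|\hat L(f)-L(f)|\le\varepsilon+4\Lambda\tau_0(K).
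$$

In particular, responses to lineups identify the loss of every rule.

**Example 1 (continued).** Here $\kappa_0\equiv1$. Plain lineups find a $\frac1{16}$-optimal rule from $O(\log M)$ trials, compared with $\Omega(\sqrt M)$ for any A/B test.

### 4.2 Weighted Lineups

The bound in Proposition 2 is exponential in $K$, because a plain lineup must be long enough to represent the set $f^{-1}(r)$. We now use lineups whose length does not grow with $K$, and extrapolate from them.

A *design* $\theta$ consists of list lengths $j,j'\ge0$, subsets $S\subseteq\{1,\dots,j\}$ and $S'\subseteq\{1,\dots,j'\}$, and weights $a,\alpha,a',\alpha'\ge0$. Let $Z(\theta)=1+a+\alpha|S|+a'+\alpha'|S'|$. Given a finite signed measure $\mu$ on designs with $W=\int Z\,d|\mu|<\infty$, a trial runs as follows.

1. Independently of the case, the designer draws $\theta$ from $Z\,d|\mu|/W$ and a uniform label $r$. He announces both.
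2. He draws a list $m_1,\dots,m_j$ from $\nu_g$ and a list $m'_1,\dots,m'_{j'}$ from $\nu_b$, all independently.
3. If $Y=g$, he takes one of the following mutually exclusive steps. With probability $a/Z$, he leaves the lists unchanged. For each $l\in S$, with probability $\alpha/Z$, he replaces $m_l$ by $X_m$. Otherwise, he discards the case. If $Y=b$, he does the same with $a',\alpha',S'$ and the second list.
4. Unless the case is discarded, the agent sees the label and both lists, and acts.

The agent knows this protocol but is not told whether an entry was replaced. Writing $\operatorname{sgn}=d\mu/d|\mu|$ and counting discarded trials as zero, we estimate

$$
\hat L(f)=\frac{3W}{N}\sum_{t=1}^N\operatorname{sgn}(\theta_t)\,\ell(Y_t,A_t)\,\mathbf 1\{f=R_t\text{ on both lists of trial }t\}. \tag{2}
$$

**Theorem 1 (Learning optimal recommendations).** *Let $\varepsilon,\delta\in(0,\frac12]$ and $K\ge1$. There is a signed measure $\mu$, depending only on $\varepsilon,K,\Lambda$ and using lists of length at most $C\Lambda/\varepsilon$, with the following property. For every $\mathrm P$, every response satisfying Assumption 1, and every class $\mathcal F$, if*

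$$
N\ \ge\ \Bigl(\frac{\Lambda K}{\varepsilon}\Bigr)^{C\Lambda/\varepsilon}\Bigl(v+\log\frac1\delta\Bigr),
$$

*then with probability at least $1-\delta$, the estimator (2) satisfies*

$$
\sup_{f\in\mathcal F}|\hat L(f)-L(f)|\le\varepsilon+4\Lambda\tau(K).
$$

*On this event, any minimizer of $\hat L$ over $\mathcal F$ is $(2\varepsilon+8\Lambda\tau(K))$-optimal.*

The experiment is not adaptive and does not depend on $\mathcal F$. The estimator uses no model of the agent's information or preferences. If $\mathcal F$ contains the minimax triage rule, the learned rule also inherits its guarantee, up to the stated error.

To see the idea, fix the agent's signal $h$ and a label $r$. The rule matters only through the two probabilities $q_y=\mathrm P(f(X_m)=r\mid h,y)$. The loss is Lipschitz in $(q_g,q_b)$, so it is close to a polynomial of degree $O(\Lambda/\varepsilon)$. A monomial $q_g^{\,j}q_b^{\,j'}$ involves only $j+j'$ profiles at a time, which is why short lists can suffice.

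Two obstacles remain. The coefficients of the polynomial depend on the unobserved $h$. Moreover, a monomial requires a *product* of likelihoods, whereas the agent responds to their *sum*. Randomizing the relative weight of good and bad cases isolates the coefficients. Randomizing the weights $a,a'$ turns the response to a sum into an exponential of that sum, which factors into a product. Appendix A constructs $\mu$ along these lines.

**Corollary 1 (Shared information and finite signals).** *An $\varepsilon$-optimal rule can be learned with probability at least $1-\delta$ in each of the following cases.*

1. *If the conditional mutual information $I(X_m;X_h\mid Y)$ is at most $I$, then $\exp\bigl(C\Lambda^2(1+I)/\varepsilon^2\bigr)\,(v+\log\frac1\delta)$ trials suffice.*
2. *If $X_m$ takes $n$ values and $\mathcal F$ contains all rules, then $(\Lambda n/\varepsilon)^{C\Lambda/\varepsilon}\log\frac1\delta$ trials suffice, whatever the human signal. In this case the experiment can be run as an A/B test.*

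When both parties observe a known common context, the designer can draw decoys from past cases with the same context. Theorem 1 then holds with overlap measured conditionally on that context, because its proof conditions on $X_h$ and $\mu$ does not depend on $\nu_g,\nu_b$.

## 5 The Price of Overlapping Information

The exponent $1/\varepsilon$ in Theorem 1 is the degree of an approximating polynomial. We now show that no other method avoids it. Let $A_0$ denote the agent's unassisted decision.

**Theorem 2 (Lower bound for all experiments).** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds for all $\varepsilon\le\varepsilon_0$ and $K\ge3$. There exist a class $\mathcal F$ with $v\le K/\varepsilon$, a population of agents who follow (1) and satisfy Assumption 1 with $\Lambda=9$, and a family of distributions with overlap at most $K$, with this property: any experiment that selects an $\varepsilon$-optimal rule from $\mathcal F$ with probability at least $2/3$ under every distribution in the family has*

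$$
N\ge K^{c/\varepsilon}.
$$

*This holds even if the designer knows the distribution of preferences and the distribution of $(Y,X_m,A_0)$. If $K\ge\varepsilon^{-2}$, then $\mathcal F$ can be taken to be the class of all rules on a machine signal with at most $4K/3$ values.*

Fix $\Lambda\ge9$ and the success probability $2/3$. For $K\ge\varepsilon^{-2}$ and classes with $v\le K/\varepsilon$, Theorems 1 and 2 show that the worst-case number of trials is $K^{\Theta(1/\varepsilon)}$. For unrestricted rules on $n\ge2\varepsilon^{-2}$ machine profiles, it is $n^{\Theta(1/\varepsilon)}$.

In the construction, the human can narrow the machine profile down to one of $k$ pairs of candidates, where $k$ is of order $1/\varepsilon$. The gain from a rule depends on how it treats all $k$ pairs jointly, and it is invisible in any $k-1$ of them. Collecting somewhat richer responses helps little. If the agent reports her belief on a scale with $Q$ levels, the same proof gives $N\ge K^{c/\varepsilon}/Q$.

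## 6 Extension to a Fixed Degree of Recommendation Dependence

A single agent with fixed $\Delta=(\Delta_I,\Delta_{II})\ne0$ violates Assumption 1, because the principal's loss jumps at her thresholds. The designer can supply the missing variation himself. Tilting the odds in a trial has the same effect on her choice as moving her threshold.

Write $L(f;\Delta)$ for the loss with such an agent. For $s\ge0$, define the stronger dependence $\Delta^s$ by

$$
c_I+\Delta^s_I=e^s(c_I+\Delta_I),\qquad c_{II}+\Delta^s_{II}=e^s(c_{II}+\Delta_{II}).
$$

**Proposition 3 (Unknown fixed preferences).** *Let the agent follow (1) with unknown $\Delta\in[0,\bar\Delta]^2$, let the overlap be at most $K$, and let $\varepsilon,\eta,\delta\in(0,\frac12]$. There is a lineup experiment with $(K/\varepsilon\eta)^{C'/(\varepsilon\eta)}(v+\log\frac1\delta)$ trials that returns a rule $\hat f$ with*

$$
L(\hat f;\Delta)\le\inf_{f\in\mathcal F}L(f;\Delta^\eta)+\varepsilon
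$$

*with probability at least $1-\delta$. The constant $C'$ depends only on $c_I,c_{II},\bar\Delta$.*

The benchmark is the best rule for a slightly more compliant agent. This concession is small for most degrees of dependence. Indeed, $L^*(s)=\inf_fL(f;\Delta^s)$ is nondecreasing with values in $[0,1]$, so $\int_0^\infty[L^*(s+\eta)-L^*(s)]\,ds\le\eta$.

## 7 Conclusion

A designer who cannot see the human's information or preferences need not settle for a worst-case rule. One experiment can evaluate a whole class of rules, including the way in which each rule would change the meaning of its own advice. The sample size is linear in the VC dimension, and the remaining cost is governed by how much human and machine know about each other's signals.

Three limitations point to further work. First, we assume that the agent updates correctly on lineups, and that a label has the same pull in the experiment as in deployment. The signed weights in (2) can amplify violations of these assumptions, so Theorem 1 is best read as a statement about what data can reveal. Second, our best rate uses cases with known outcomes. We do not know whether displays that ignore the outcome can attain it, and our bounds in terms of mutual information leave a gap between the exponents $I/\varepsilon$ and $I/\varepsilon^2$. Finally, our results concern data and not computation. We give no efficient method for minimizing (2).

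## Appendix A: From Lineups to Rules

This appendix constructs the measure $\mu$. Call $F:[0,\infty)^2\to\mathbb R$ *admissible* if it is positively homogeneous of degree one and 1-Lipschitz in each argument. Write

$$F^\circ(G,B)=F(G,B)-F(G,0)-F(0,B).$$

Fix probability densities $\kappa_g,\kappa_b$ with respect to $\nu_g,\nu_b$, a measurable set $U$ of profiles, and $\rho>0$. Define

$$
q_y=\int_U\kappa_y\,d\nu_y,\qquad \tilde q_y=\int_U\frac{1-e^{-\rho\kappa_y}}{\rho}\,d\nu_y ,
$$

so that $0\le\tilde q_y\le q_y\le1$. For a design $\theta$, draw both lists independently from $\nu_g$ and $\nu_b$ and set

$$
\mathcal T_\theta F=\mathrm E\Bigl[\mathbf 1\{\text{all entries lie in }U\}\;F\Bigl(a+\alpha\sum_{l\in S}\kappa_g(m_l),\ a'+\alpha'\sum_{l\in S'}\kappa_b(m'_l)\Bigr)\Bigr].
$$

**Proposition A.1 (Transfer identity).** *For every integer $d\ge2$ and $\rho\in(0,\frac12]$, there is a signed measure $\mu$ on designs with $j,j'\le d$ and $\int Z\,d|\mu|\le\rho^{-Cd}$ such that*

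$$
\Bigl|\int\mathcal T_\theta F\,\mu(d\theta)-\bigl[F(q_g,0)+F(0,q_b)+F^\circ(\tilde q_g,\tilde q_b)\bigr]\Bigr|\le\frac Cd
$$

*for all admissible $F$ and all $\nu_y,\kappa_y,U$. The measure depends only on $d$ and $\rho$.*

We first express an exponential through shifted powers. Below, $\mathrm i$ is the imaginary unit and $0^z=0$.

**Lemma A.1.** *Let $z=\frac12+\mathrm it$ with $|t|\le d$, and let $\gamma\in(0,\frac12]$. There is a complex measure $\mu_z$ on pairs $(a,\alpha)\in[0,\infty)\times\{0,1\}$, depending measurably on $t$, with $\int(1+a)\,d|\mu_z|\le(e^d/\gamma)^C$ and*

$$
\Bigl|\int(a+\alpha x)^z\,d\mu_z-e^{-x}\Bigr|\le\gamma(1+x)\qquad\text{for all }x\ge0 .
$$

*Proof.* Let $w=-\frac34+\mathrm i\zeta$. Mellin inversion for the gamma function, with the contour moved past the pole at zero, gives

$$
e^{-x}-1=\frac1{2\pi}\int_{\mathbb R}\Gamma(w)\,x^{-w}\,d\zeta. \tag{A.1}
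$$

Since $\operatorname{Re}(-z-w)=\operatorname{Re}(1+w)=\frac14$, the beta integral gives, for $x'>0$,

$$
\int_0^\infty(a+x')^{z-1}a^{-z-w-1}\,da=\frac{\Gamma(-z-w)\Gamma(1+w)}{\Gamma(1-z)}\,(x')^{-w-1}.
$$

Multiply by $z$ and integrate over $x'\in(0,x)$. The double integral converges absolutely, and we obtain

$$
\int_0^\infty\bigl[(a+x)^z-a^z\bigr]a^{-z-w-1}\,da=\frac{\Gamma(-z-w)}{\Gamma(-z)}\,\Gamma(w)\,x^{-w}. \tag{A.2}
$$

By Stirling's formula, $|\Gamma(w)|\le Ce^{-|\zeta|}$, $|\Gamma(-z)|\le C$, and $|\Gamma(-z-w)|^{-1}\le Ce^{2|t|+2|\zeta|}$. Restricting (A.1) to $|\zeta|\le T=\log(C/\gamma)$ therefore causes an error of at most $\gamma x^{3/4}/2$. By (A.2), the restricted integral equals $\int_0^\infty[(a+x)^z-a^z]\,\varphi(a)\,da$, where

$$
\varphi(a)=\frac1{2\pi}\int_{-T}^{T}\frac{\Gamma(-z)}{\Gamma(-z-w)}\,a^{-z-w-1}\,d\zeta .
$$

We have $|\varphi(a)|\le C_1a^{-3/4}$ with $C_1=Ce^{2d+2T}$, and $|(a+x)^z-a^z|\le(d+1)\,x\,a^{-1/2}$. The range $a>a_0$ thus contributes at most $4C_1(d+1)\,x\,a_0^{-1/4}$. This equals $\gamma x/2$ for $a_0=(8C_1(d+1)/\gamma)^4$.

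Let $\mu_z$ consist of a unit mass at $(1,0)$, the density $\varphi$ on $(0,a_0]\times\{1\}$, and the density $-\varphi$ on $(0,a_0]\times\{0\}$. The two errors sum to at most $\gamma(1+x)$. The bound on $|\mu_z|$ holds because $C_1$ and $a_0$ are at most $(e^d/\gamma)^C$. ∎

*Proof of Proposition A.1.* The function $H=F^\circ/2$ is admissible and vanishes on both axes, so $|H(G,B)|\le\min\{G,B\}$.

*Step 1: Tilting the odds.* Let $\psi(s)=H(e^{-s/2},e^{s/2})$. Then $H(G,B)=\sqrt{GB}\,\psi(\log(B/G))$ for $G,B>0$, and $|\psi(s)|\le e^{-|s|/2}$. Writing $\psi(s)=e^{s/2}H(e^{-s},1)$ for $s\ge0$, and symmetrically for $s\le0$, shows that $\psi$ is $\frac32$-Lipschitz.

The transform $\hat\psi(t)=\int\psi(s)e^{-\mathrm its}ds$ satisfies $|\hat\psi|\le4$. With $z=\frac12+\mathrm it$, a change of variables gives

$$
\int_{\mathbb R}H(e^{-s/2}G,\,e^{s/2}B)\,e^{-\mathrm its}\,ds=\hat\psi(t)\,G^{\bar z}B^{z}\qquad(G,B\ge0). \tag{A.3}
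$$

Restricting this integral to $|s|\le s_0$ changes it by at most $2e^{-s_0/2}(G+B)$.

*Step 2: Polynomial approximation.* Fix a smooth function $\chi$ supported in $[-1,1]$ with $\chi(0)=1$ and $|\chi|\le1$. Define

$$
H_d(G,B)=\frac1{2\pi}\int_{-d}^d\chi(t/d)\,\hat\psi(t)\,G^{\bar z}B^z\,dt .
$$

This is $H$ with $\psi$ replaced by its convolution with a kernel that has integral one and absolute first moment at most $C/d$. Hence $|H_d-H|\le C/d$ on $[0,1]^2$.

By Jackson's theorem (DeVore and Lorentz, 1993, Chapter 7), there is a linear operator of norm one from $C[0,1]$ to polynomials of degree at most $d$ that approximates every 1-Lipschitz function to within $C/d$. Let $\mathcal J$ apply this operator in each variable. Then, on $[0,1]^2$,

$$\|\mathcal JH_d-H\|_\infty\le\|H_d-H\|_\infty+\|\mathcal JH-H\|_\infty\le C/d.$$

The polynomial $\mathcal J(G^{\bar z}B^z)$ is bounded by one on the square. Expanding it in Chebyshev polynomials shows that its monomial coefficients have absolute sum at most $C^d$. There are therefore functions $\beta_{jj'}(t)$, which do not depend on $H$, with $\sum_{j,j'\le d}\int_{-d}^d|\beta_{jj'}|\,dt\le C^d$ and

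$$
\Bigl|H(G,B)-\sum_{j,j'\le d}G^jB^{j'}\int_{-d}^d\beta_{jj'}(t)\,\hat\psi(t)\,dt\Bigr|\le\frac Cd\qquad\text{on }[0,1]^2. \tag{A.4}
$$

*Step 3: From sums to exponentials.* Fix $|t|\le d$ and $\gamma\in(0,\frac12]$. Let $\Xi=(e^d/\gamma)^C$ be the bound from Lemma A.1, and choose $s_0$ with $e^{s_0/2}=4\Xi^2/\gamma$. Let $\Pi_t$ be the image of the product measure

$$\mu_{\bar z}(da,d\alpha)\ \mu_z(da',d\alpha')\ e^{-\mathrm its}\,\mathbf 1\{|s|\le s_0\}\,ds$$

under the map to $(e^{-s/2}a,\,e^{-s/2}\alpha,\,e^{s/2}a',\,e^{s/2}\alpha')$. Then $\int(1+a+\alpha+a'+\alpha')\,d|\Pi_t|\le(e^d/\gamma)^C$. For all $x,x'\ge0$,

$$
\Bigl|\int H(a+\alpha x,\,a'+\alpha'x')\,d\Pi_t-\hat\psi(t)\,e^{-x-x'}\Bigr|\le13\gamma(1+x)(1+x'). \tag{A.5}
$$

To see this, integrate first over $s$ using (A.3). The truncation costs at most $4e^{-s_0/2}\Xi^2(1+x)(1+x')=\gamma(1+x)(1+x')$. What remains is $\hat\psi(t)$ times a product of two integrals from Lemma A.1. That product is within $3\gamma(1+x)(1+x')$ of $e^{-x-x'}$, and $|\hat\psi|\le4$.

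*Step 4: From exponentials to monomials.* For lists of lengths $j,j'$, put $x_S=\rho\sum_{l\in S}\kappa_g(m_l)$ and $x'_{S'}=\rho\sum_{l\in S'}\kappa_b(m'_l)$. Summing over all subsets gives

$$
\sum_{S,S'}(-1)^{|S|+|S'|}e^{-x_S-x'_{S'}}=\prod_{l\le j}\bigl(1-e^{-\rho\kappa_g(m_l)}\bigr)\prod_{l\le j'}\bigl(1-e^{-\rho\kappa_b(m'_l)}\bigr).
$$

Multiply by the indicator that all entries lie in $U$. By independence, the expectation is $\rho^{\,j+j'}\tilde q_g^{\,j}\tilde q_b^{\,j'}$.

Define a complex measure $\mu_1$ on designs as follows. On the component $(j,j',S,S')$, it is the image of

$$
(-1)^{|S|+|S'|}\rho^{-j-j'}\int_{-d}^d\beta_{jj'}(t)\,\Pi_t\,dt
$$

under $(a,\alpha,a',\alpha')\mapsto(a,\rho\alpha,a',\rho\alpha')$. Since $\kappa_g,\kappa_b$ are probability densities, $\mathrm E[(1+x_S)(1+x'_{S'})]\le(1+d)^2$. By (A.4) and (A.5),

$$
\Bigl|\int\mathcal T_\theta H\,d\mu_1-H(\tilde q_g,\tilde q_b)\Bigr|\le\frac Cd+13\gamma\,(1+d)^2\,4^d\,C^d\rho^{-2d}.
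$$

Choose $\gamma=\rho^{C_2d}$, with an absolute constant $C_2$ large enough that the last term is at most $1/d$. Then $\int Z\,d|\mu_1|\le\rho^{-Cd}$.

*Step 5: The linear part.* Let $\theta_g$ be the design with $j=1$, $j'=0$, $S=\{1\}$, $\alpha=1$, and all other weights zero. By homogeneity, $\mathcal T_{\theta_g}F=F(q_g,0)$. The symmetric design $\theta_b$ gives $F(0,q_b)$. Moreover, $\mathcal T_\theta F^\circ=\mathcal T_\theta F-\mathcal T_{\theta^1}F-\mathcal T_{\theta^2}F$, where $\theta^1$ is $\theta$ with $a'=\alpha'=0$ and $\theta^2$ is $\theta$ with $a=\alpha=0$.

Let $\mu$ be $\operatorname{Re}\mu_1$, minus its images under $\theta\mapsto\theta^1$ and $\theta\mapsto\theta^2$, plus unit masses at $\theta_g$ and $\theta_b$. Then

$$
\int\mathcal T_\theta F\,d\mu=F(q_g,0)+F(0,q_b)+2\operatorname{Re}\int\mathcal T_\theta H\,d\mu_1 ,
$$

and both claims follow from Step 4. ∎

## Appendix B: Proofs

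We use two preliminary facts. First, define

$$
\Phi_{r,h}(x_g,x_b)=(x_g+x_b)\,\lambda_r\Bigl(h,\frac{x_b}{x_g+x_b}\Bigr),\qquad\Phi_{r,h}(0,0)=0 .
$$

This function is homogeneous of degree one. Its partial derivatives are $\lambda_r-p\lambda_r'$ and $\lambda_r+(1-p)\lambda_r'$ almost everywhere, so it is $2\Lambda$-Lipschitz in each argument. Suppose that, given $X_h=h$, a display with label $r$ and the outcome $y$ occur jointly with density $x_y$. By Bayes' rule, the expected loss from that display has density $\Phi_{r,h}(x_g,x_b)$. In particular,

$$
L(f)=\sum_r\mathrm E\,\Phi_{r,X_h}(x_{g,r},x_{b,r}),\qquad x_{y,r}=\mathrm P(Y=y,\ f(X_m)=r\mid X_h). \tag{B.1}
$$

Second, suppose that each of $N$ i.i.d. trials has a label $R$, at most $J$ profiles, and a weight $w$ with $|w|\le\bar w$. With probability at least $1-\delta$, simultaneously for all $f\in\mathcal F$, the sample mean of $w\,\mathbf 1\{f=R\text{ on all profiles}\}$ is within

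$$
C\bar w\sqrt{\bigl(v\log(2J)+\log(1/\delta)\bigr)/N} \tag{B.2}
$$

of its expectation. Indeed, by Sauer's lemma the indicators take at most $(eN'J/v)^{3v}$ patterns on $N'\ge v$ trials, so they form a class of VC dimension at most $Cv\log(2J)$. The bound then follows from symmetrization, contraction, and the Rademacher bound for VC classes (Boucheron, Bousquet, and Lugosi, 2005, Section 3).

### Proof of Proposition 1

For $|t|\le\frac14$ we have $\mathrm E|\xi+t|=\frac18+2t^2$. When the hidden index is $i$, a rule $f$ therefore has loss

$$
\tfrac38-\tfrac18\,e_i(f),\qquad e_i(f)=\sum_r\mathrm P(f=r)\,\mathrm E[m^{(i)}\mid f=r]^2 .
$$

By Bessel's inequality, $\sum_ie_i(f)\le\sum_r(1-\mathrm P(f=r))=2$. Being $\frac1{16}$-optimal requires $e_i(f)\ge\frac12$. Any given rule satisfies this for at most four indices.

Consider a trial that shows label $r$ with probability $x_r(m,y)$. Let $\bar x_{r,y}=\mathrm E\,x_r(m,y)$ and $x_r^+(m)=x_r(m,g)+x_r(m,b)$, where $m$ is uniform. Labels with $\mathrm E\,x_r^+=0$ are never shown. After any other label, the agent takes the risky action if and only if

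$$
\xi\le\xi_r-\frac{s\,b_{r,i}}4,\qquad\text{where}\quad \xi_r=\frac{\bar x_{r,g}-\bar x_{r,b}}{2\,\mathrm E\,x_r^+},\quad b_{r,i}=\frac{\mathrm E[x_r^+m^{(i)}]}{\mathrm E\,x_r^+}.
$$

Compare her with a reference agent who takes the risky action if and only if $\xi\le\xi_r$. The distribution of $(m,\xi,Y)$ does not depend on $i$, so neither does the transcript generated by the reference agent. With that agent and a uniformly random $i$, the test succeeds with probability at most $4/M$.

Run the test with both agents on the same cases and random draws. They can disagree after label $r$ only if $|\xi-\xi_r|\le|b_{r,i}|/4$. This event has probability at most $|b_{r,i}|$, and $\mathrm P(R=r\mid X_h)\le\mathrm E\,x_r^+$. They therefore disagree in a given trial with probability at most $\sum_r|\mathrm E[x_r^+m^{(i)}]|$.

By Bessel's inequality, the average of this sum over $i$ is at most $6/\sqrt M$. Summing along the reference transcript gives $\frac23\le\frac4M+\frac{6N}{\sqrt M}$. For $M\ge24$, this implies $N\ge\sqrt M/12$. ∎

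### Proof of Proposition 2

Fix $f$, a signal $h$, and a label $r$ with $\phi=\phi_r(f)>0$. Let $w_y(m)=\kappa_0(h,m)\,\mathrm P(Y=y\mid h,m)$. Given $h$, the lineup and the outcome $y$ have joint density $\bar w_y=\frac1J\sum_lw_y(m_l)$ with respect to $\nu^J$. The term of $\hat L(f)$ for label $r$ thus has conditional mean

$$\phi\,\mathrm E'\bigl[\Phi_{r,h}(\bar w_g,\bar w_b)\bigr]=\mathrm E'\bigl[\Phi_{r,h}(\phi\bar w_g,\phi\bar w_b)\bigr],$$

where $\mathrm E'$ draws the $m_l$ independently from $\nu(\cdot\mid f=r)$. Note that $\mathrm E'[\phi\bar w_y]=x_{y,r}$.

Split $w_y$ according to whether $\kappa_0\le K$. The bounded part has second moment at most $Kx_{y,r}/\phi$ under $\mathrm E'$. Hence

$$
\mathrm E'|\phi\bar w_y-x_{y,r}|\le\sqrt{K\phi\,x_{y,r}/J}+2\,\mathrm P(Y=y,\ f=r,\ \kappa_0>K\mid h).
$$

By Cauchy–Schwarz, $\sum_{y,r}\sqrt{\phi_rx_{y,r}}\le\sqrt2$. By (B.1), the labels included in $\hat L(f)$ thus contribute a bias of at most

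$$2\Lambda\sqrt{2K/J}+4\Lambda\tau_0(K)\le\varepsilon/4+4\Lambda\tau_0(K).$$

The omitted labels have total probability, and hence total loss, at most $\varepsilon/4$. Finally, apply (B.2) to each label and use $\phi_r^{1-J}\le(12/\varepsilon)^J$. For the stated $N$, the sampling error is at most $\varepsilon/2$. ∎

### Proof of Theorem 1

Take $\mu$ from Proposition A.1 with $\rho=\varepsilon/(8\Lambda K)$ and $d=\lceil C\Lambda/\varepsilon\rceil$. Let $\omega_y=\mathrm P(Y=y\mid X_h=h)$ and $F_{r,h}(G,B)=\Phi_{r,h}(\omega_gG,\omega_bB)$. Then $F_{r,h}/(2\Lambda)$ is admissible.

Condition on $h$, $\theta$, and $r$. Consider the event that $Y=g$ and the case is not discarded. On this event, the displayed lists have density

$$
\frac{\omega_g}{Z}\Bigl(a+\alpha\sum_{l\in S}\kappa_g(h,m_l)\Bigr)
$$

with respect to $\nu_g^{\,j}\otimes\nu_b^{\,j'}$. The analogous formula holds for $Y=b$. The conditional mean of $\ell(Y,A)\,\mathbf 1\{f=r\text{ on both lists}\}$, with discarded cases counted as zero, is therefore $\mathcal T_\theta F_{r,h}/Z$. Here $\mathcal T_\theta$ uses $U=f^{-1}(r)$ and the densities $\kappa_y(h,\cdot)$. Averaging gives

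$$
\mathrm E\hat L(f)=\sum_r\mathrm E\int\mathcal T_\theta F_{r,X_h}\,\mu(d\theta).
$$

Let $q_y^r,\tilde q_y^r$ be the quantities of Appendix A for this set and these densities. By (B.1), $L(f)=\sum_r\mathrm E\,F_{r,X_h}(q_g^r,q_b^r)$. The function $F^\circ_{r,h}$ is $4\Lambda\omega_g$-Lipschitz in $G$ and $4\Lambda\omega_b$-Lipschitz in $B$. Proposition A.1 thus yields

$$
|\mathrm E\hat L(f)-L(f)|\le\frac{C\Lambda}{d}+4\Lambda\,\mathrm E\sum_{y,r}\omega_y\,(q_y^r-\tilde q_y^r).
$$

The sets $f^{-1}(r)$ partition the profiles, and $\kappa-(1-e^{-\rho\kappa})/\rho\le\kappa\min\{1,\rho\kappa/2\}$. The last expectation is therefore at most

$$\mathrm E\min\{1,\ \rho\,\kappa_Y(X_h,X_m)/2\}\le\rho K/2+\tau(K).$$

By the choice of $d$ and $\rho$, the bias is at most $\varepsilon/2+4\Lambda\tau(K)$ for every $f$.

Each trial has at most $2d$ profiles and a weight of at most $3W\le3\rho^{-Cd}$. By (B.2), the sampling error is at most $\varepsilon/2$ for the stated $N$. A minimizer exists because $\hat L$ takes finitely many values, and its excess loss is at most twice the uniform error. ∎

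### Proof of Corollary 1

For part 1, write $\kappa=\kappa_Y(X_h,X_m)$. The conditional mutual information equals $\mathrm E\log\kappa$. Since $x\log(1/x)\le1/e$, the negative part of $\log\kappa$ has mean at most $1/e$. Markov's inequality gives $\tau(K)\le(1+I)/\log K$. Apply Theorem 1 with accuracy $\varepsilon/4$ and $\log K=16\Lambda(1+I)/\varepsilon$.

For part 2, let $\nu_g$ and $\nu_b$ be uniform. Then $\tau(n)=0$ and $v\le n$, so Theorem 1 gives the bound.

To run the experiment as an A/B test, draw $\theta$, $r$, and both lists before the case arrives, and announce the following rule. If $Y=g$, show $r$ with probability

$$\frac{a+\alpha n\,\#\{l\in S:m_l=X_m\}}{nZ}.$$

If $Y=b$, use the analogous probability. With the remaining probability, show a different label and count the trial as zero. Given $h$ and $Y=g$, label $r$ is shown with probability $(a+\alpha\sum_{l\in S}\kappa_g(h,m_l))/(nZ)$, and similarly for $Y=b$. The proof of Theorem 1 then applies with $nW$ in place of $W$. ∎

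### Proof of Theorem 2

Let $c_I=c_{II}=1$. The construction has a parameter $\beta\in\{1,\frac1{300}\}$ and an integer $D\ge2k$, where $k$ is the largest even integer with $k\le\beta/(64\varepsilon)$. For small $\varepsilon_0$, we have $k\ge4$ and $k\ge c/\varepsilon$.

*Preferences.* Let $p_j=\frac14+\frac j{4k}$ for $0\le j\le k$. Thresholds are drawn independently in each trial. The threshold $p^{\text{risky}}$ is uniform on $(\frac34,1)$. The threshold $p^{\text{safe}}$ is uniform on the union of the intervals $(p_{2l},p_{2l+1})$ for $0\le l<k/2$. Both arise from (1) with $\Delta_I,\Delta_{II}\ge0$. Their densities are at most 8, so Assumption 1 holds with $\Lambda=9$.

After the safe label, an agent with belief $p_j$ takes the risky action with probability

$$1-\frac{2\lceil j/2\rceil}k=1-\frac jk-\frac{1-(-1)^j}{2k}.$$

Hence $\lambda_{\text{safe}}(p_j)$ is a quadratic polynomial in $j$ minus $(1-2p_j)(-1)^j/(2k)$. If $J$ is binomial with parameters $k$ and $\frac12$, then $(-1)^J$ is orthogonal to all polynomials in $J$ of degree below $k$. Since $\mathrm E\,p_J=\frac38$,

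$$
\mathrm E\bigl[(-1)^J\lambda_{\text{safe}}(p_J)\bigr]=-\frac1{8k}. \tag{B.3}
$$

*Signals.* Profiles are pairs $(i,s)\in\{1,\dots,D\}\times\{\pm1\}$. For $u\in\{\pm1\}^D$, define $\mathrm P_u$ as the following mixture.

- With probability $\beta$, the human signal is *wide*. It is a pair $(T,\sigma)$, where $T$ is a uniform $k$-subset of $\{1,\dots,D\}$ and $\sigma\in\{\pm1\}^T$ has probability $2^{-k}(1+\frac12\prod_{i\in T}\sigma_iu_i)$. Given this signal, $(i,s)$ is uniform on $T\times\{\pm1\}$, and the outcome is bad with probability $\frac38+\frac18\sigma_is$.
- With probability $1-\beta$, the signal is *narrow*. It is a uniform pair $(i,\sigma_i)$. The profile is $(i,s)$ with $s$ uniform, and the outcome is bad with probability $\frac12+\frac14\sigma_is$.

Let $\mathrm P_0$ be the same distribution with $\sigma$ uniform. Under all these distributions, $X_m$ is uniform and independent of $Y$, the distribution of $Y$ is the same, and $A_0$ is always risky. The distribution of $(Y,X_m)$ given $X_h$ is also the same, so the agent's response to a given display and signal does not depend on $u$. The density $\kappa_y$ is at most $4D/(3k)$ for wide signals and at most $3D/2$ for narrow ones.

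*The planted rule.* For $w\in\{\pm1\}^D$, let $f_w(i,s)$ be safe if $s=w_i$ and neutral otherwise. Given a wide signal, let $J=\#\{i\in T:\sigma_i=w_i\}$. Each of the two labels has probability $\frac12$. The safe label leads to belief $p_J$. The neutral label leads to belief $p_{k-J}\le\frac12$, and thus to a loss that is linear in $J$.

Since $k$ is even, $\prod_{T}\sigma_iu_i=(-1)^J\prod_Tu_iw_i$. By (B.3),

$$
L_u(f_w)=L_0-\frac{\beta}{32k}\,\Theta(u,w),\qquad\Theta(u,w)=\mathrm E_T\prod_{i\in T}u_iw_i ,
$$

where $L_0$ depends on neither $u$ nor $w$. As $\Theta(u,u)=1$, the rule $f_w$ can be $\varepsilon$-optimal only if $\Theta(u,w)\ge\frac12$.

*Other rules.* Let $\beta=\frac1{300}$ and let $f$ be any rule. Call $i$ *irregular* if $\{f(i,1),f(i,-1)\}\ne\{\text{safe},\text{neutral}\}$, and let $\gamma$ be the fraction of irregular indices. Choose $w$ such that $f_w=f$ at all regular indices.

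A narrow signal has expected loss $\frac14$ at a regular index. At an irregular index, its expected loss is $\frac12$ if the two labels agree and $\frac38$ otherwise. Switching from $f$ to $f_w$ therefore saves at least $(1-\beta)\gamma/8$ on narrow signals. On wide signals, it changes the masses $x_{y,r}$ in (B.1) by at most $2\gamma$ in total and in expectation, which costs at most $36\beta\gamma$. Since $36\beta\le(1-\beta)/8$, we have $L_u(f_w)\le L_u(f)$ for every $u$. We may thus assume that the designer returns some $f_w$.

*Information per trial.* Let the response take $Q$ values, so that $Q=2$ for a decision. Condition on the past, on $(X_m,Y)$ with $X_m=(i,s)$, and on the display. Given the past and $(X_m,Y)$, the display is independent of $X_h$.

The conditional likelihood ratio of $X_h$ under $\mathrm P_u$ relative to $\mathrm P_0$ is $1+\frac12\prod_T\sigma_lu_l$ for wide signals and one for narrow signals. The conditional probabilities of a response $e$ therefore satisfy $\mathrm P_u(e)\ge\mathrm P_0(e)/2$ and

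$$
\mathrm P_u(e)-\mathrm P_0(e)=\frac12\sum_{T\ni i}z_{T,e}\prod_{l\in T}u_l ,
$$

where $z_{T,e}$ does not depend on $u$ and $|z_{T,e}|\le\mathrm P_0(T,e)$.

By symmetry, each set $T\ni i$ has conditional probability at most $1/N_0$, where $N_0=\binom{D-1}{k-1}$. Thus $\sum_Tz_{T,e}^2\le\mathrm P_0(e)/N_0$. For uniform $u$, the products $\prod_Tu_l$ are orthonormal. Bounding relative entropy by the $\chi^2$-divergence, the response contributes on average at most

$$
\mathrm E_u\sum_e\frac{(\mathrm P_u(e)-\mathrm P_0(e))^2}{\mathrm P_u(e)}\le\frac Q{2N_0}.
$$

The pair $(X_m,Y)$ and the display contribute nothing. By the chain rule under $\mathrm P_0$ and Pinsker's inequality, the total variation distance between the full transcripts under $\mathrm P_0$ and $\mathrm P_u$ is on average at most $\sqrt{NQ/(4N_0)}$.

Under $\mathrm P_0$, the output $w$ is independent of $u$. Since $\mathrm E_u\Theta(u,w)^2=1/\binom Dk\le\frac1{70}$, the event $\Theta\ge\frac12$ then has probability at most $\frac4{70}$. Success with probability $\frac23$ thus requires $\sqrt{NQ/(4N_0)}\ge\frac12$, that is,

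$$
N\ge N_0/Q\ge(D/k)^{k-1}/Q .
$$

*Parameters.* For the first claim, take $\beta=1$, $D=k\lfloor3K/4\rfloor$, and $\mathcal F=\{f_w\}$. For the claim about all rules, take $\beta=\frac1{300}$ and $D=\lfloor2K/3\rfloor$, and use $K\ge\varepsilon^{-2}$. In both cases the overlap is at most $K$, we have $v\le K/\varepsilon$, and $D/k\ge\max\{2,\sqrt K\}$. Hence $N\ge K^{(k-1)/2}/Q$. For $Q=2$, this is at least $K^{c/\varepsilon}$. ∎

### Proof of Proposition 3

Consider a hypothetical population with parameters $\Delta^s$, where $s$ is uniform on $[0,\eta]$. The log-odds of its safe and risky thresholds are uniform on intervals of length $\eta$. These thresholds are bounded away from zero and one in terms of $c_I,c_{II},\bar\Delta$. The population therefore satisfies Assumption 1 with $\Lambda=C'/\eta$. Let $\bar L(f)=\mathrm E_sL(f;\Delta^s)$ be its loss.

We run the experiment of Theorem 1 for this $\Lambda$ on the actual agent, with the following changes. In each trial, draw and announce $s$. Use $eZ$ in place of $Z$ in step 3, and $eW$ in place of $W$ in (2).

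- For the safe label, multiply $a',\alpha'$ by $e^s$, and multiply the recorded loss by $e^{-s}$ if $Y=b$.
- For the risky label, multiply $a,\alpha$ by $e^s$, and multiply the recorded loss by $e^{-s}$ if $Y=g$.

By (1), the actual agent acts in the tilted trial exactly as an agent with $\Delta^s$ would act in the original trial. The factor $e^{-s}$ undoes the change in the frequency of the tilted outcome. The estimator thus has the same mean as in Theorem 1 for the hypothetical population, and its weights grow by at most a factor $e$. With the stated number of trials, $\sup_{\mathcal F}|\hat L-\bar L|\le\varepsilon/2$ with probability at least $1-\delta$.

Raising $s$ moves both thresholds away from $p^*$. This changes decisions only at beliefs where the principal weakly prefers the previous decision. Hence $L(f;\Delta)\le\bar L(f)\le L(f;\Delta^\eta)$ for every $f$. A minimizer $\hat f$ of $\hat L$ therefore satisfies

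$$
L(\hat f;\Delta)\le\bar L(\hat f)\le\inf_{f\in\mathcal F}\bar L(f)+\varepsilon\le\inf_{f\in\mathcal F}L(f;\Delta^\eta)+\varepsilon. \qquad\blacksquare
$$
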